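# Saddle points as limits of Nash-type ascent methods for standard quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze (2002) introduced ascent directions, depending on a weight function $\varphi$, for maximizing a quadratic form over the standard simplex in $\mathbb R^n$. He showed that for continuous $\varphi$ and generic data, exact line search along them converges to a KKT point. We show that "KKT point" cannot be improved to "local solution". For every power weight $\varphi(t)=t_+^\beta$, $\beta>0$, and every $n\ge5$, the iterates converge to a nondegenerate interior saddle for an open set of matrices and an open set of starting points. The same holds for the reduced gradient method. For power weights and $n\ge 6$, a nondegenerate saddle on a facet can attract an arbitrarily large proportion of all starting points. For $\varphi(t)=t_+$ we also find the sharp threshold for Nash's step rule with parameter $h$. If $\Lambda$ is the largest curvature at a nondegenerate interior saddle, the saddle is avoided almost surely for all but finitely many $h<2/\Lambda$. For $n\ge7$, the constant 2 cannot be increased.

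**Key words:** Standard quadratic problem, Saddle avoidance, Exact line search, Nash map, Reduced gradient

## 1. Introduction

A standard quadratic problem (StQP) has the form
$$\max\{f(\mathbf x)=\mathbf x^\top A\mathbf x:\mathbf x\in\Delta\},\qquad \Delta=\{\mathbf x\in\mathbb R^n:\mathbf x\ge\mathbf o,\ \mathbf e^\top\mathbf x=1\}, \tag{1}$$
where $A$ is symmetric and $\mathbf e$ is the all-ones vector. Branch-and-bound methods for (1) rely on fast local procedures. Bomze (2002) proposed a family of these, derived from the map in Nash's existence proof for equilibria. He proved that for continuous weights every accumulation point satisfies the Karush/Kuhn/Tucker (KKT) conditions, and that the whole sequence converges for generic $A$. The same is true of the reduced gradient method. He also pointed out that replicator dynamics have a stronger guarantee: generically, they reach local solutions from almost every starting point.

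One might expect this difference to be a gap in the proofs. Saddles repel the usual gradient methods, so a random start, together with a small random perturbation of $A$ if necessary, ought to rule them out.

We show that the difference is real. With power weights and exact line search, a nondegenerate interior saddle can attract an open set of starting points, and this persists under all small perturbations of $A$. The direction field can have any prescribed finite degree of smoothness, and no constraint is active at the limit. The cause is the step length. For the weight $t_+$ and Nash's step rule, we determine the largest step parameter below which nondegenerate interior saddles are always avoided, apart from finitely many exceptional values.

Section 2 recalls the methods and earlier work. Section 3 reduces the construction of an attracting saddle to that of a stable cycle in a small, periodically driven system. Section 4 applies this to exact line search (Theorems 5 and 6). Section 5 establishes the threshold for Nash's map (Theorems 7 and 9).

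## 2. Local optimization for StQPs

### 2.1. THE METHODS

We write $n=m+1$ and number the coordinates of $\mathbb R^n$ from $0$ to $m$. Scalar functions, such as $t_+=\max\{t,0\}$, act on vectors coordinatewise. A *weight* is a function $\varphi$ with $\varphi(t)=0$ for $t\le0$ and $\varphi(t)>0$ for $t>0$. Put
$$\mathbf r(\mathbf x)=A\mathbf x-f(\mathbf x)\mathbf e,\qquad \sigma(\mathbf x)=\mathbf e^\top\varphi(\mathbf r(\mathbf x)).$$
We study three iterations.

* **Bomze's method** $(\mathrm B_\varphi)$ uses the direction $\mathbf v=\varphi(\mathbf r(\mathbf x))-\sigma(\mathbf x)\mathbf x$. The next iterate maximizes $f$ on the feasible part of the ray $\{\mathbf x+t\mathbf v:t\ge0\}$.
* **Wolfe's reduced gradient method** (W), in the version of Bomze (2002, formula (9)), uses the same line search. Let $x_l$ be a largest coordinate of $\mathbf x$. For $i\ne l$, put $v_i=r_i-r_l$ if this number is nonnegative, and $v_i=x_i(r_i-r_l)$ otherwise. Finally, $v_l=-\sum_{i\neq l}v_i$.
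* **Nash's map** (Nash, 1951), with parameter $h>0$, is
$$N_h(\mathbf x)=\frac{\mathbf x+h\,\mathbf r(\mathbf x)_+}{1+h\,\mathbf e^\top\mathbf r(\mathbf x)_+}.$$
It moves along Bomze's direction for $\varphi(t)=t_+$ with step length $h/(1+h\sigma)$. Note that $N_h$ for $A$ equals $N_1$ for $hA$.

A weight has *index* $\beta\in(0,\infty)$ if $\varphi(\lambda t)/\varphi(t)\to\lambda^\beta$ as $t\searrow0$, uniformly in $\lambda\in[0,1]$. The main example is $t_+^\beta$.

A *regular saddle* is a point $\mathbf x^*\in\Delta$ with positive coordinates such that $A\mathbf x^*=f(\mathbf x^*)\mathbf e$ and the quadratic form of $A$ on $\mathbf e^\perp$ is nonsingular and indefinite. Such a point is an isolated KKT point and not a local solution. The number of positive eigenvalues of this form is its number of *ascent directions*.

Let $\mathcal A$ be a nonempty open set of symmetric matrices and $\mathcal X$ a nonempty relatively open subset of $\Delta$. A method is *trapped on* $\mathcal A\times\mathcal X$ if every $A\in\mathcal A$ has a regular saddle to which the iterates converge, at a geometric rate, from every starting point in $\mathcal X$.

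### 2.2. EARLIER WORK ON SADDLE POINTS

Lee et al. (2019) use the stable manifold theorem to prove that several first-order methods with short steps avoid strict saddles almost surely. For multiplicative updates on the simplex, see Bomze and Stix (1999) and Panageas et al. (2018). Muşat and Boumal (2025) prove avoidance for gradient descent with almost every constant step size, however large, and for a modified Armijo rule. These arguments use iteration maps that are differentiable at the saddle, which those of Section 2.1 in general are not.

The closest negative results known to us depend on a degeneracy. Nouiehed et al. (2018) show that projected gradient descent can be attracted to a boundary saddle whose multiplier vanishes. Muşat and Boumal (2025, Remark 6) give an example for one exceptional step size. The counterexamples of Bolte et al. (2022) for the Frank–Wolfe method concern a different failure, namely nonconvergence in convex problems.

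Our construction uses two familiar ideas. One is the zigzag of exact line search, analysed for steepest descent by Akaike (1959). The other is that periodically varying feedback can stabilize a system which constant feedback cannot; see Brockett (1999). Here the zigzag supplies the periodic variation.

## 3. A reduction to driven systems

### 3.1. LOCAL COORDINATES AND TRAPS

Let $\mathbf x^*$ be a regular saddle, and put
$$\mathbf u_i=\mathbf e_i-\mathbf x^*,\qquad U=[\mathbf u_1,\dots,\mathbf u_m],\qquad G=-U^\top AU,\qquad \mathbf p=(x_1^*,\dots,x_m^*)^\top/x_0^*.$$
The columns of $U$ form a basis of $\mathbf e^\perp$, and $\mathbf u_0=-U\mathbf p$. For $\mathbf x=\mathbf x^*+U\mathbf y$ we call $\mathbf g=-G\mathbf y$ the *residual* of $\mathbf x$. With $q(\mathbf g)=\mathbf g^\top G^{-1}\mathbf g$, we have
$$f(\mathbf x)=f(\mathbf x^*)-q(\mathbf g),\qquad r_i=g_i+q(\mathbf g)\quad(i\ge1),\qquad r_0=-\mathbf p^\top\mathbf g+q(\mathbf g). \tag{2}$$
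The number of ascent directions is the number of negative eigenvalues of $G$.

Every interior point $\mathbf x^*$ and every nonsingular indefinite symmetric $G$ arise in this way. Indeed, define $V$ by $VU=I$ and $V\mathbf x^*=\mathbf o$, and take
$$A(\mathbf x^*,G)=-V^\top GV.$$
By nonsingularity, every nearby matrix also has a regular saddle, and $\mathbf x^*,U,G,\mathbf p$ depend continuously on the matrix.

We compare the methods with two positively homogeneous *model maps* on residuals:
$$T_\beta(\mathbf g)=\mathbf g-\frac{\mathbf g^\top\mathbf d}{\mathbf d^\top G\mathbf d}\,G\mathbf d\quad\text{with }\mathbf d=\mathbf g_+^\beta,\qquad\qquad T_N(\mathbf g)=\mathbf g-G\mathbf g_+ .$$
The map $T_\beta$ is defined, and continuous, where $\mathbf d^\top G\mathbf d>0$.

A nonempty open cone $K$ is a *trap* for a model map $T$ if, for all $\mathbf g\in\overline K\setminus\{\mathbf o\}$, the vector $T(\mathbf g)$ is defined and
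$$T(\mathbf g)\in K,\qquad q(\mathbf g)>0,\qquad q(T(\mathbf g))<q(\mathbf g). \tag{3}$$

**PROPOSITION 1.** *Let $G$ be nonsingular and indefinite, and let $A=A(\mathbf x^*,G)$. Consider one of the following situations.*

*(a) $K$ is a trap for $T_\beta$, the method is $(\mathrm B_\varphi)$ with $\varphi$ of index $\beta$, and $\mathbf p^\top\mathbf g>0$ on $\overline K\setminus\{\mathbf o\}$.*

*(b) $K$ is a trap for $T_1$, the method is (W), and $\mathbf x^*$ is sufficiently close to $\mathbf e_0$.*

*(c) $K$ is a trap for $T_N$, the method is $N_1$, and $\mathbf x^*$ is sufficiently close to $\mathbf e_0$.*

*Then there is $R>0$ with the following property. For every $A'$ near $A$, the iterates converge geometrically to the saddle of $A'$ whenever the initial residual, computed for $A'$, lies in $K$ and has norm below $R$. In particular, the method is trapped.*

*Proof.* By (3), homogeneity and compactness, there are $\delta>0$ and $\theta<1$ such that
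$$\mathbf g\in K,\quad \|\mathbf g^+-T(\mathbf g)\|\le\delta\|\mathbf g\|\qquad\Longrightarrow\qquad \mathbf g^+\in K,\quad q(\mathbf g^+)\le\theta q(\mathbf g). \tag{4}$$
Moreover, $q(\mathbf g)$ lies between two positive multiples of $\|\mathbf g\|^2$ on $K$. It therefore suffices to show that the residual $\mathbf g^+$ after one step satisfies the premise of (4) when $\mathbf g\in K$ is small and $A'$ is close to $A$. Induction then gives the result. In the rest of the proof, $\mathbf y,\mathbf p,\mathbf r$ and $G'$ refer to $A'$.

(a) By (2), $r_0<0$. The direction in $\mathbf y$-coordinates is thus $(\varphi(r_i))_{i\ge1}-\sigma\mathbf y$. On $K$, the number $\max_i g_i$ is at least a positive multiple of $\|\mathbf g\|$. After division by $\varphi(\max_i r_i)$, the direction is therefore $(\mathbf g_+/\max_i g_i)^\beta+o(1)$, uniformly as $\mathbf g\to\mathbf o$ in $K$.

(b) Here $l=0$ and $r_i-r_0=g_i+\mathbf p^\top\mathbf g$. The direction in $\mathbf y$-coordinates is
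$$(I+\mathbf p\mathbf e^\top)(v_i)_{i\ge1}=\mathbf g_++O\big((\|\mathbf p\|+\|\mathbf g\|)\|\mathbf g\|\big).$$

In both cases the normalized direction $\tilde{\mathbf d}$ is uniformly as close as we please to that of the model. Hence $f$ is strictly concave along the ray. Its maximizer there is at distance $O(\|\mathbf g\|)$, and so is feasible. The new residual is
$$\mathbf g^+=\mathbf g-\frac{\mathbf g^\top\tilde{\mathbf d}}{\tilde{\mathbf d}^\top G'\tilde{\mathbf d}}\,G'\tilde{\mathbf d},$$
and the claim follows by uniform continuity.

(c) By (2), the step in $\mathbf y$-coordinates is $\mathbf g_++O((\|\mathbf p\|+\|\mathbf g\|)\|\mathbf g\|)$, which gives the claim directly.

Finally, the condition on the initial residual is open in the pair consisting of the matrix and the starting point. So it holds on a product of open sets. □

### 3.2. FROM STABLE CYCLES TO TRAPS

Call a periodic orbit $O$ of a continuous map *attracting* if, for every $\varepsilon>0$, it has a compact neighbourhood whose forward images stay within distance $\varepsilon$ of $O$ and converge uniformly to $O$. The following fact is standard (Conley, 1978). We include its proof.

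**LEMMA 2.** *An attracting periodic orbit of a continuous map $F$, on a finite union of open subsets of Euclidean spaces, has arbitrarily small open neighbourhoods $\mathcal V$ with $F(\overline{\mathcal V})\subset \mathcal V$.*

*Proof.* For small $\varepsilon$, take a compact neighbourhood $\mathcal N$ as in the definition, and $k\ge1$ with $F^k(\mathcal N)\subset\operatorname{int}\mathcal N$. Consider sequences with $w_0\in\operatorname{int}\mathcal N$ and $\operatorname{dist}(w_{j+1},F(w_j))<\delta$ for all $j$. For small $\delta$, uniform continuity shows that they stay within $2\varepsilon$ of $O$ for $k$ steps and then return to $\operatorname{int}\mathcal N$. Hence they stay within $2\varepsilon$ of $O$ forever. The terms of all these sequences form an open set $\mathcal V$ that contains the $\delta$-neighbourhood of $F(\mathcal V)$. □

Given a square matrix $S$ and a two-column matrix $B=[\mathbf b_1,\mathbf b_2]$, consider the *driven system*
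$$\mathbf z^{k+1}=\mathbf z^k-S(\mathbf z^k)_+^\beta+\begin{cases}\mathbf b_1,&k\text{ even},\\ \mathbf b_2,&k\text{ odd}.\end{cases} \tag{5}$$
A *stable cycle* is a solution of period four, none of whose coordinates vanishes, such that the product of the four Jacobians has spectral radius below one.

**PROPOSITION 3.** *Suppose that (5) has a stable cycle in $\mathbb R^{m-2}$.*

*(a) Let $S$ be symmetric and nonsingular. Then there is a nonsingular symmetric $G$ of order $m$, with as many negative eigenvalues as $S$, for which $T_\beta$ has a trap $K$. Moreover, $\mathbf e^\top\mathbf g>0$ on $\overline K\setminus\{\mathbf o\}$.*

*(b) Let $\beta=1$ and $S=\begin{bmatrix}S_1&O\\ C&S_2\end{bmatrix}$, with $S_1,S_2$ symmetric and nonsingular. For every $\varepsilon>0$ there is a nonsingular symmetric $G$ of order $m$, with as many negative eigenvalues as $S_1$ and $S_2$ together, for which $T_N$ has a trap and*
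$$\lambda_{\max}(G)<\max\{2,\lambda_{\max}(S_1),\lambda_{\max}(S_2)\}+\varepsilon .$$

*Proof.* Let $Z_\rho=\begin{bmatrix}1&-\rho\\-\rho&1\end{bmatrix}$, which is positive definite for $0<\rho<1$.

(a) For $\eta>0$ put
$$G=\begin{bmatrix}Z_\rho&-\eta B^\top\\-\eta B&\eta^{1-\beta}S\end{bmatrix}. \tag{6}$$
A ray of residuals with $g_1>|g_2|$ contains a unique vector $(1,\xi,\eta\mathbf z)$. A ray with $g_2>|g_1|$ contains a unique vector $(\xi,1,\eta\mathbf z)$. We give these rays the coordinates $(j,\xi,\mathbf z)$, with $j=1$ and $j=2$ respectively.

For such a vector, let $\hat{\mathbf g}$ consist of the first two entries, and put $\hat{\mathbf d}=\hat{\mathbf g}_+^\beta$. For bounded $\mathbf z$,
$$G\mathbf d=\Big(Z_\rho\hat{\mathbf d}+O(\eta^{1+\beta}),\ \eta\,(S\mathbf z_+^\beta-B\hat{\mathbf d})\Big),$$
$$\mathbf g^\top\mathbf d=1+\xi_+^{1+\beta}+O(\eta^{1+\beta}),\qquad \mathbf d^\top G\mathbf d=\hat{\mathbf d}^\top Z_\rho\hat{\mathbf d}+O(\eta^{1+\beta}).$$
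Let $(\rho,\eta)\to(1,0)$. The map induced by $T_\beta$ on rays converges, uniformly for small $|\xi|$ and bounded $\mathbf z$, to
$$F(j,\xi,\mathbf z)=\Big(3-j,\ -\xi_+^\beta,\ \frac{1-\xi_+^\beta}{1+\xi}\big[\mathbf z-t\,(S\mathbf z_+^\beta-B\hat{\mathbf d})\big]\Big),\qquad t=\frac{1+\xi_+^{1+\beta}}{(1-\xi_+^\beta)^2}.$$
The map $F$ is continuous. Two applications of it give $\xi=0$, and on $\{\xi=0\}$ it is the driven system (5). The stable cycle therefore yields an attracting periodic orbit of $F$.

Take a small neighbourhood $\mathcal V$ from Lemma 2. The compact set $F(\overline{\mathcal V})$ lies in the open set $\mathcal V$. So we can fix $\rho<1$ such that, for all small $\eta$, the map induced by $T_\beta$ also sends $\overline{\mathcal V}$ into $\mathcal V$. Let $K$ be the union of the rays in $\mathcal V$. This gives the first condition in (3).

The Schur complement of $Z_\rho$ in $G$ is
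$$\eta^{1-\beta}\big(S-\eta^{1+\beta}BZ_\rho^{-1}B^\top\big).$$
For small $\eta$, this proves nonsingularity and the assertion on eigenvalues. Block inversion also gives, on $\overline{\mathcal V}$,
$$q(\mathbf g)=\hat{\mathbf g}^\top Z_\rho^{-1}\hat{\mathbf g}+O(\eta^{1+\beta})>0 .$$
Finally, $q(T_\beta(\mathbf g))=q(\mathbf g)-(\mathbf g^\top\mathbf d)^2/\mathbf d^\top G\mathbf d<q(\mathbf g)$, and $\mathbf e^\top\mathbf g=1+\xi+O(\eta)>0$.

(b) Fix $\alpha\in(1,2)$ with $2\alpha<2+\varepsilon$. Let $D=\operatorname{diag}(I,\eta I)$, with blocks matching those of $S$, and put
$$S_\eta=\begin{bmatrix}S_1&\eta C^\top\\ \eta C&S_2\end{bmatrix},\qquad G=\begin{bmatrix}\alpha Z_\rho&-\eta B^\top D\\-\eta DB&S_\eta\end{bmatrix}.$$
Use the same coordinates on rays, with $\eta D\mathbf z$ in place of $\eta\mathbf z$. As $\eta\to0$, we have $D^{-1}S_\eta D\to S$. For $\xi$ near $1-\alpha<0$, the map induced by $T_N$ therefore converges, as $(\rho,\eta)\to(1,0)$, to
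$$F(j,\xi,\mathbf z)=\Big(3-j,\ \frac{1-\alpha}{\alpha+\xi},\ \frac{\mathbf z-S\mathbf z_++\mathbf b_j}{\alpha+\xi}\Big).$$
The $\xi$-component has the fixed point $1-\alpha$, with derivative $\alpha-1\in(0,1)$. At this value of $\xi$, the $\mathbf z$-component is (5). The Jacobians are block triangular, so we again have an attracting periodic orbit. Choose $\mathcal V,\rho,K$ as before.

As $\eta\to0$, the matrix $G$ tends to $\operatorname{diag}(\alpha Z_\rho,S_1,S_2)$, which proves the spectral assertions. Uniformly on $\overline{\mathcal V}$,
$$q(\mathbf g)\to\hat{\mathbf g}^\top(\alpha Z_\rho)^{-1}\hat{\mathbf g}>0,\qquad q(T_N(\mathbf g))-q(\mathbf g)=\mathbf g_+^\top G\mathbf g_+-2\|\mathbf g_+\|^2\to\alpha-2<0 .$$
Hence (3) holds for small $\eta$. □

## 4. Saddles that attract exact line search

### 4.1. A STABLE CYCLE FOR AN INDEFINITE MATRIX

In (6), the first two coordinates zigzag and determine the step length. The other coordinates have almost no influence on the line search, so their steps may overshoot considerably. The next lemma uses two overshooting steps to cancel an unstable mode.

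**LEMMA 4.** *For every $\beta>0$ there are a symmetric $2\times2$ matrix $S$ with $\det S<0$ and vectors $\mathbf b_1,\mathbf b_2$ for which (5) has a stable cycle.*

*Proof.* Choose $a>b>0$ such that, with $\phi=a^\beta-b^\beta$,
$$(a-b)\phi=(1+\beta)^2 .$$
By scaling, the ratio $a/b>1$ can be prescribed arbitrarily. Put
$$\omega=2+\frac1\beta,\qquad c=\frac{a-b}{\beta},\qquad s=\frac{\omega(a-b)}{\phi},\qquad S=\begin{bmatrix}1/\beta&c\\c&s\end{bmatrix}.$$
Then $\beta c^2/s=1+\kappa$, where
$$\kappa=\frac{\beta^2}{2\beta+1}=\frac1{\omega(\omega-2)}.$$
In particular, $\det S<0$.

Let $\mathbf k=\frac12S(1,\phi)^\top$ and $\mathbf l=\frac12S(-1,\phi)^\top$. Then
$$k_1=\frac{1+(1+\beta)^2}{2\beta}>1,\qquad l_2=a-b .$$
For large $L$, define
$$\mathbf z^0=(1,-L)^\top,\qquad \mathbf z^1=(-L,a)^\top,\qquad \mathbf z^2=\mathbf z^0-\mathbf k,\qquad \mathbf z^3=\mathbf z^1-\mathbf l .$$
The only positive coordinates are $z^0_1=1$, $z^1_2=a$ and $z^3_2=b$. All others are negative. Set
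$$\mathbf b_1=\mathbf z^3-\mathbf z^2,\qquad \mathbf b_2=\mathbf z^2-\mathbf z^1+a^\beta S\mathbf e_2 .$$
Equation (5) then holds for $k=1,2$ by definition. For $k=0$ it follows from $\mathbf k-\mathbf l=S\mathbf e_1$. For $k=3$, with $\mathbf z^4=\mathbf z^0$, it follows from $\mathbf k+\mathbf l=\phi S\mathbf e_2$.

Let $\Pi=S\mathbf e_2\mathbf e_2^\top/s$, so that $\Pi^2=\Pi$. The four Jacobians are
$$J_0=I-\beta S\mathbf e_1\mathbf e_1^\top,\qquad J_1=I-\omega_1\Pi,\qquad J_2=I,\qquad J_3=I-\omega_3\Pi,$$
where $\omega_1=\beta sa^{\beta-1}$ and $\omega_3=\beta sb^{\beta-1}$. The range of $J_0$ is spanned by $\mathbf e_2$. Moreover, $J_0\mathbf e_2=\mathbf e_2$ and $J_0\Pi\mathbf e_2=-\kappa\mathbf e_2$. Hence $J_0J_3J_2J_1$ has the eigenvalues
$$0\qquad\text{and}\qquad 1-\kappa\big[(\omega_1-1)(\omega_3-1)-1\big].$$
As $a/b\to1$, both $\omega_1$ and $\omega_3$ tend to $\omega$. The second eigenvalue then tends to $1-\kappa\omega(\omega-2)=0$. So the cycle is stable when $a/b$ is close to one. □

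### 4.2. THE MAIN EXAMPLES

**THEOREM 5.** *Let $n\ge5$, and let $\nu$ be an integer with $1\le\nu\le(n-3)/2$.*

*(a) For every weight $\varphi$ of index $\beta\in(0,\infty)$, the method $(\mathrm B_\varphi)$ is trapped on a set $\mathcal A\times\mathcal X$ such that $\mathcal X$ contains the barycentre of $\Delta$.*

*(b) The method (W) is trapped on some set $\mathcal A\times\mathcal X$.*

*In both cases the saddles have exactly $\nu$ ascent directions.*

*Proof.* The scalar system $z\mapsto z-z_+^\beta/\beta+1/\beta$ has the fixed point $1$, with derivative zero. Form the direct sum of $n-3-2\nu$ copies of it and $\nu$ copies of the system in Lemma 4. Proposition 3(a) gives a matrix $G$ with $\nu$ negative eigenvalues and a trap $K$. For $\beta=1$, Proposition 1(b) proves assertion (b).

For (a), take the barycentre $\bar{\mathbf x}$ as the saddle. Then $\mathbf p=\mathbf e$, so Proposition 1(a) applies to $A(\bar{\mathbf x},G)$. To make $\bar{\mathbf x}$ a starting point, we move the saddle slightly. Choose a small $\mathbf y$ with $-G\mathbf y\in K$, and put
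$$\mathbf x'=\frac{\bar{\mathbf x}-(0,\mathbf y)}{1-\mathbf e^\top\mathbf y}.$$
The matrix $A'=A(\mathbf x',G)$ is close to $A(\bar{\mathbf x},G)$. For $A'$, the residual of $\bar{\mathbf x}$ is $-G\mathbf y$. The condition of Proposition 1 therefore holds on a neighbourhood of the pair $(A',\bar{\mathbf x})$. □

*Example 1.* For $\beta=1$, the construction gives $S=\begin{bmatrix}1&2\\2&3\end{bmatrix}$. With $\mathbf b_1=(-1,12)^\top$ and $\mathbf b_2=(10,2)^\top$, a rescaled version of the cycle is
$$(2,-2)\to(-1,6)\to(-3,-10)\to(-4,2)\to(2,-2).$$
The product of its Jacobians is nilpotent. Thus, for $\rho<1$ close to one and then $\eta>0$ small, the indefinite matrix
$$G=\begin{bmatrix}1&-\rho&\eta&-12\eta\\-\rho&1&-10\eta&-2\eta\\ \eta&-10\eta&1&2\\-12\eta&-2\eta&2&3\end{bmatrix}$$
has a trap for $T_1$ containing $(1,0,2\eta,-2\eta)^\top$.

*Remark 1.* Since $\mathcal A$ is open, it meets every dense set of matrices. So no generic assumption on $A$ can exclude these examples. This includes distinct objective values at the KKT points, as in Proposition 4 of Bomze (2002), and nonzero principal minors. By (4), the iterates also remain trapped under arbitrary errors in each step, provided these are a sufficiently small fraction of the current distance to the saddle.

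With one more variable, failure can be made as likely as we wish.

**THEOREM 6.** *Let $\varphi(t)=t_+^\beta$ with $\beta>0$, let $n\ge6$, and let $\varepsilon>0$. There is a nonempty open set of symmetric $n\times n$ matrices, each having a KKT point with the following properties. It satisfies strict complementarity and is a regular saddle of the problem restricted to a facet. From a uniformly distributed starting point in $\Delta$, the method $(\mathrm B_\varphi)$ converges to it with probability at least $1-\varepsilon$.*

*Proof.* Apply Theorem 5(a) in dimension $n-1$, with $\mathcal A$ bounded. Consider all symmetric matrices whose leading block of order $n-1$ lies in $\mathcal A$, and whose remaining entries lie in $(-L-1,-L+1)$. They form an open set.

Let $\tau=x_m$ be the last coordinate. Choose $\gamma>0$ so that $\gamma\le\tau\le1-\gamma$ has probability at least $1-\varepsilon$. Uniformly as $L\to\infty$,
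$$f=L(1-\tau)^2-L+O(1),\qquad r_i=L\tau(1-\tau)+O(1)\quad(i<m),\qquad r_m=-L(1-\tau)^2+O(1).$$
The remainder in $f$ also has bounded gradient.

Suppose that $\gamma\le\tau\le1-\gamma$ at the starting point. For large $L$, the feasible part of the search ray ends at $\varphi(\mathbf r)/\sigma$. This point lies in the facet $\{x_m=0\}$ and tends uniformly to its barycentre. Parametrize the segment by $[0,1]$. The derivative of $f$ along it is at least $2L\gamma^2-O(1)>0$. The first step therefore reaches the endpoint, which belongs to $\mathcal X$.

On the facet we have $r_m=-L+O(1)<0$. So all later iterates coincide with those for the leading block, and the limit satisfies strict complementarity. □

## 5. The sharp step size for Nash's map

For a regular saddle $\mathbf x^*$, put $\mathbf U=[\mathbf u_0,\dots,\mathbf u_m]$ and define its *largest curvature* by
$$\Lambda=\lambda_{\max}(-\mathbf U^\top A\mathbf U)>0 .$$

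### 5.1. AVOIDANCE BELOW THE THRESHOLD

In place of a linearization, we follow a quadratic form along the difference of two orbits, in the spirit of Lewowicz (1980). The passage from a local to a global statement follows Lee et al. (2019) and Muşat and Boumal (2025).

**THEOREM 7.** *Let $\mathbf x^*$ be a regular saddle of any symmetric matrix $A$. For all but finitely many $h\in(0,2/\Lambda)$, the points of $\Delta$ whose $N_h$-orbit converges to $\mathbf x^*$ form a set of measure zero.*

*Proof.* For the local argument, rescale $A$ so that $h=1$ and $\Lambda<2$. Below, $c$ and $C$ denote positive constants depending only on the rescaled matrix.

Write $\mathbf s=\mathbf x-\mathbf x^*$ and $Q(\mathbf s)=\mathbf s^\top A\mathbf s$, and let a prime denote the next iterate. With $\sigma=\mathbf e^\top\mathbf r_+$, we have
$$\mathbf r=\mathbf U^\top A\mathbf s-Q(\mathbf s)\mathbf e,\qquad (1+\sigma)\mathbf s'=\mathbf s+\mathbf U\mathbf r_+ .$$
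Consider two points $\mathbf s,\tilde{\mathbf s}$ of norm at most $\varepsilon$. Put $\mathbf w=\mathbf s-\tilde{\mathbf s}$ and $\mathbf a=\mathbf r_+-\tilde{\mathbf r}_+$. Then
$$(1+\sigma)\mathbf w'=\mathbf w+\mathbf U\mathbf a-(\mathbf e^\top\mathbf a)\tilde{\mathbf s}',\qquad \|\tilde{\mathbf s}'\|\le C\varepsilon. \tag{7}$$
The function $t_+$ is nondecreasing and 1-Lipschitz, so $\mathbf a^\top(\mathbf r-\tilde{\mathbf r})\ge\|\mathbf a\|^2$. Hence
$$\mathbf a^\top\mathbf U^\top A\mathbf w\ge\|\mathbf a\|^2-C\varepsilon\|\mathbf a\|\|\mathbf w\|.$$
Also $Q(\mathbf U\mathbf a)\ge-\Lambda\|\mathbf a\|^2$. For small $\varepsilon$, it follows from (7) that
$$\begin{aligned}(1+\sigma)^2Q(\mathbf w')&\ge Q(\mathbf w)+(2-\Lambda)\|\mathbf a\|^2-C\varepsilon\|\mathbf a\|(\|\mathbf w\|+\|\mathbf a\|)\\&\ge Q(\mathbf w)+c\|\mathbf a\|^2-C\varepsilon^2\|\mathbf w\|^2 .\end{aligned} \tag{8}$$

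Let $Y_\varepsilon$ be the Borel set of points whose orbit stays within $\varepsilon$ of $\mathbf x^*$ and converges to it. We first show that these orbits converge geometrically.

The vector $\mathbf U^\top A\mathbf s$ has norm at least $c\|\mathbf s\|$, by nonsingularity. Its $\mathbf x^*$-weighted mean is zero, because $\mathbf U\mathbf x^*=\mathbf o$. Therefore $\|\mathbf r_+\|\ge c\|\mathbf s\|$ for small $\mathbf s$. Taking $\tilde{\mathbf s}=\mathbf o$ in (8), and using $\sigma=O(\|\mathbf s\|)$, we get
$$Q(\mathbf s')-Q(\mathbf s)\ge c\|\mathbf s\|^2.$$
Along an orbit from $Y_\varepsilon$, summation gives $\sum_{j\ge k}\|\mathbf s_j\|^2\le C\|\mathbf s_k\|^2$. These tail sums thus decrease geometrically, and
$$\|\mathbf s_k\|\le C\theta^k\varepsilon \tag{9}$$
for some $\theta<1$ independent of $\varepsilon$.

Now take two orbits from $Y_\varepsilon$. By (9), the products $\pi_k=\prod_{j<k}(1+\sigma_j)$ are bounded. Put
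$$\hat{\mathbf w}_k=\pi_k\mathbf w_k,\qquad E_M=\sum_{k<M}\pi_k^2\|\mathbf a_k\|^2.$$
From (7) and the Cauchy–Schwarz inequality,
$$\|\hat{\mathbf w}_k\|^2\le C(\|\mathbf w_0\|^2+kE_M)\qquad(k\le M).$$
Multiply (8) at step $k$ by $\pi_k^2$, use (9), and sum. For small $\varepsilon$ this gives
$$\begin{aligned}Q(\hat{\mathbf w}_M)&\ge Q(\mathbf w_0)+cE_M-C\varepsilon^2\sum_{k<M}\theta^{2k}(\|\mathbf w_0\|^2+kE_M)\\&\ge Q(\mathbf w_0)-C\varepsilon^2\|\mathbf w_0\|^2 .\end{aligned}$$
Since $\hat{\mathbf w}_M\to\mathbf o$, we conclude that $Q(\mathbf w_0)\le C\varepsilon^2\|\mathbf w_0\|^2$.

Fix a direction in $\mathbf e^\perp$ on which $Q$ is positive. For small $\varepsilon$, each line with this direction meets $Y_\varepsilon$ at most once. By Fubini's theorem, $Y_\varepsilon$ has measure zero.

Return to the original matrix. At each point, $N_h$ agrees with one of $2^n$ rational self-maps of the hyperplane $\{\mathbf e^\top\mathbf x=1\}$, one for each set of positive coordinates of $\mathbf r$. Their Jacobian determinants are rational in $(\mathbf x,h)$ and equal one at $h=0$. For all but finitely many $h$, none of these determinants vanishes identically in $\mathbf x$. Each of the maps is then a local diffeomorphism outside a null set, so preimages of null sets under $N_h$ are null. Every orbit converging to $\mathbf x^*$ eventually enters $Y_\varepsilon$, and the result follows. □

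### 5.2. ATTRACTION JUST ABOVE THE THRESHOLD

The cycle in Example 1 overshoots by a wide margin. We now show that an arbitrarily small excess over 2 is enough. One pair of coordinates doubles the period of the zigzag. The resulting signal stabilizes a second pair, whose matrix is indefinite.

**LEMMA 8.** *Let $\beta=1$ and $\varepsilon>0$. There is a system (5) in $\mathbb R^4$ with a stable cycle and $S=\begin{bmatrix}S_1&O\\C&S_2\end{bmatrix}$, where $S_1,S_2$ are symmetric of order two, $S_1$ is positive definite, $\det S_2<0$, and both blocks have largest eigenvalue below $2+\varepsilon$.*

*Proof.* We use the fact that a real $2\times2$ matrix $M$ has spectral radius below one if $|\det M|<1$ and $1\pm\operatorname{tr}M+\det M>0$. Let $\gamma>0$ be small, and put $\mu=1-\gamma$ and $P=\mathbf e_1\mathbf e_1^\top$.

*The first block.* Let
$$S_1=\begin{bmatrix}2-\gamma&2\sqrt\gamma\\2\sqrt\gamma&1\end{bmatrix},\qquad \mathbf z^0=\Big(1+\frac2{\sqrt\gamma},\,1\Big)^\top,\qquad \mathbf z^2=\Big(1,-\frac32\Big)^\top .$$
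Direct calculation gives $S_1(\mathbf z^0_+-\mathbf z^2_+)=2(\mathbf z^0-\mathbf z^2)$. Choose the driving vectors for this block with
$$\mathbf b_1+\mathbf b_2=\mathbf z^2-\mathbf z^0+S_1\mathbf z^0_+,$$
and with $\mathbf b_1$ so negative that $\mathbf z^1$ and $\mathbf z^3$ have only negative coordinates. This gives a solution of period four.

The product of its Jacobians is $M_1=(I-S_1P)(I-S_1)$. We have
$$\operatorname{tr}M_1=\mu^2+4\gamma,\qquad \det M_1=4\gamma\mu,\qquad 1-\operatorname{tr}M_1+\det M_1=\gamma(2-5\gamma).$$
So the cycle is stable for small $\gamma$. Its second coordinate equals $1$ at time $0$ and is negative at times $1,2,3$.

*The second block.* Let
$$S_2=\begin{bmatrix}2-\gamma&c\\c&s\end{bmatrix},\qquad M_2=(I-S_2)^2(I-S_2P)^2 .$$
Since $(I-S_2P)^2=I-\gamma S_2P$, we have
$$I-M_2=S_2H,\qquad H=(2I-S_2)(I-\gamma S_2P)+\gamma P .$$
Expanding the determinants gives
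$$\det H=\gamma(2-s)(1+\mu^2)-c^2\mu^2,\qquad \det M_2=\mu^2\big(\mu(1-s)+c^2\big)^2 .$$
Choose $s$ with
$$\frac{2\gamma(1+\mu^2)}{1-\mu+2\mu^2}<s<\frac{\gamma(1+\mu)}{\mu}. \tag{10}$$
This is possible because $(1+\mu)(1-\mu+2\mu^2)-2\mu(1+\mu^2)=\gamma^2>0$.

At $c^2=s(1+\mu)$ we have $\det S_2=0$. The two inequalities in (10) then say that $\det H<0$ and $\det M_2=\mu^2(\mu+s)^2<1$. Take $c>0$ with $c^2$ slightly larger. Then $\det S_2<0$, and $\det(I-M_2)$ is small and positive. Also
$$\det(I+M_2)=2+2\det M_2-\det(I-M_2)>0 .$$
Hence $M_2$ has spectral radius below one. As $\gamma\to0$, we can make these choices with $S_2\to\operatorname{diag}(2,0)$, while $S_1\to\operatorname{diag}(2,1)$. The spectral bounds follow.

*The coupling.* For the second block, prescribe the cycle
$$\mathbf w^0=(2,-1)^\top,\quad \mathbf w^1=(1,1)^\top,\quad \mathbf w^2=(2-c,1-s)^\top,\quad \mathbf w^3=(1,-1)^\top .$$
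For small $\gamma$, both coordinates of $\mathbf w^2$ are positive. The product of the Jacobians, starting at time $3$, is therefore $M_2$.

The input required at time $k$ is $\mathbf h^k=\mathbf w^{k+1}-\mathbf w^k+S_2\mathbf w^k_+$, with indices taken modulo four. Substitution shows that $\mathbf h^1=\mathbf h^3$. Give the second block the driving vectors $\mathbf h^2$ at even times and $\mathbf h^1$ at odd times, and put
$$C=[\mathbf o,\ \mathbf h^2-\mathbf h^0].$$
The term $-C\mathbf z^k_+$ changes the input to $\mathbf h^0$ at time $0$ and vanishes at times $1,2,3$. Thus $(\mathbf z^k,\mathbf w^k)$ is a periodic solution of the coupled system. Its Jacobians are block triangular, so it is a stable cycle. □

**THEOREM 9.** *For every $n\ge7$, $h>0$ and $\varepsilon>0$, Nash's map $N_h$ is trapped on a set $\mathcal A\times\mathcal X$ on which all the saddles satisfy $h\Lambda<2+\varepsilon$.*

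*Proof.* By scaling, assume $h=1$. Apply Lemma 8 with $\varepsilon/3$, and enlarge the first block by $n-7$ copies of the scalar system $z\mapsto z-z_++1$. Proposition 3(b) gives a nonsingular indefinite $G$ with $\lambda_{\max}(G)<2+2\varepsilon/3$ and a trap for $T_N$.

For $A=A(\mathbf x^*,G)$ we have
$$-\mathbf U^\top A\mathbf U=[-\mathbf p,\ I]^\top G\,[-\mathbf p,\ I].$$
Hence $\Lambda\to\lambda_{\max}(G)$ as $\mathbf x^*\to\mathbf e_0$. Proposition 1(c) and the continuity of $\Lambda$ complete the proof. □

*Remark 2.* Because $\mathcal A$ is open, each of its matrices attracts an open set of starting points for a whole interval of values of $h$. Theorem 9 is therefore not an instance of the finitely many exceptions in Theorem 7. Ordinary gradient descent has no such threshold, since it avoids strict saddles for almost every constant step size (Muşat and Boumal, 2025).

## 6. Conclusion

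For Bomze's method with a weight of finite positive index, and for the reduced gradient method, the KKT guarantee cannot be strengthened to local optimality when $n\ge5$. This remains so for generic matrices and random starting points. For Nash's step rule, nondegenerate interior saddles are avoided below the threshold $h\Lambda=2$, up to finitely many values of $h$, and for $n\ge 7$ they can attract open sets arbitrarily close above it.

These are worst-case results. The matrices have widely separated scales, and we make no claim about how often such instances arise in applications. We have not treated exact line search for $n\le4$, nor Bomze's two other example weights, the truncated sign function and $\exp(-1/t)$. Theorem 7 does not cover the case $h\Lambda=2$ or saddles on the boundary of $\Delta$.
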